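# Sequential Covariate Shift Detection Under the Window-Average Null

Claude

*Autonomous unpublished manuscript*

## Abstract

The inputs of a deployed model often fluctuate while their overall makeup stays the same. Jang et al. (2022) therefore say that no covariate shift has occurred if the target distributions in a time window *average* to the source distribution, and they state a false positive bound under this null for a classifier trained online. We show that this bound can fail, with a false positive rate tending to one. Later tests based on betting assume a smaller null and fail on the same example. We prove the bound for a new detector, which also uses no held-out set. We then prove that the larger null costs almost no power. Given *any* test for i.i.d. data that uses $n$ target and $N$ source examples, our detector nearly matches its false negative rate on the same data, for every persistent shift of bounded $\chi^2$-divergence, once $N$ is a large multiple of $n^2$. The guarantee extends to gradual and repeated shifts. The order $n^2$ is optimal: in the worst case, a detector with window size $w$ needs $w^2N=\Omega(n^4)$. On finite covariate spaces, polynomially many more source examples remove the divergence condition.

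## 1. Introduction

A model is trained on examples gathered under many conditions, but after deployment it meets these conditions one at a time. A wildlife camera, for instance, records daylight images for some hours and night images for the rest. No single moment resembles the training set, although a full day may match it exactly. A monitor should not report this cycle as covariate shift.

Jang et al. (2022) capture this requirement by comparing the source distribution $\mathcal S$ with the average $\bar{\mathcal T}$ of the last $w$ target distributions. We call $\mathcal S=\bar{\mathcal T}$ the *average null*. It contains the *stationary null*, under which every target distribution equals $\mathcal S$. Their detector scores a source-target classifier on each new example and then trains on that example. Their Theorem 4.3 asserts that its false positive rate (FPR) under the average null is at most $\alpha$. Their Theorem 4.5 bounds the false negative rate (FNR), assuming that the classifier has accuracy at least $1/2+\epsilon$.

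The difficulty is that an online classifier can follow the cycle. At night it learns that dark images tend to be target examples, and by day it learns the opposite. It then beats chance although the average null holds (Proposition 3.1). A generic remedy is to run a test on $n$ examples chosen at random from the window. This can multiply the level by $\prod_{j<n}(1-j/w)^{-1}$, so it calls for a window, and hence a detection delay, of order $n^2$.

We move this quadratic cost from the target stream to the source sample, which is usually plentiful. Our detector starts from an arbitrary *base test* of level $\alpha_0$ under the stationary null. It shuffles $N$ source and $n$ target examples together, and fits an ensemble of classifiers to the labelings of this pool on which the base test would reject. The ensemble then predicts the true labels one at a time and is updated by Bayes' rule. With $w=n$, the FPR under the average null is at most $\alpha$, and for every constant target distribution $\mathcal T$,

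$$
\mathrm{FNR}\ \le\ \mathrm{FNR}\text{ of the base test}+\frac{2\alpha_0}{\alpha}+\frac{20\,(1+\chi^2(\mathcal T\|\mathcal S))\,n^2}{N}.
$$

**Contributions.** We give a counterexample to the earlier FPR bound and construct a new detector (Section 3). We prove that it controls the FPR under the average null (Theorem 4.2) and competes with every base test, also when the target drifts (Theorem 4.5). Finally, we show that order $n^2$ source examples are necessary (Theorem 4.6), and that a larger source sample removes all conditions on the pair of distributions (Theorem 4.7).

**Scope of the guarantees.** As in Jang et al. (2022), the bounds concern each time step separately. The FPR bound holds for every ensemble and every $N$. The ensemble in the FNR bound solves a convex program of exponential size, so that result concerns sample efficiency and not running time. We report no experiments.

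## 2. Related Work

**Classifier two-sample tests.** Lopez-Paz & Oquab (2017) and Kim et al. (2021) test whether a classifier beats chance on held-out data. The online version of Jang et al. (2022) is the closest work to ours, and we adopt its null hypothesis. Tian et al. (2026) exploit a large source sample and calibrate by permutation, which requires exchangeable data.

**Testing by betting.** Shekhar & Ramdas (2024) and Podkopaev & Ramdas (2023) turn online predictors into anytime-valid tests, and Ramdas (2026) attains the optimal growth rate of evidence for every pair of distributions. These methods require the source and target distributions to agree at each step under the null. Any of them, stopped after $n$ target examples, can serve as our base test.

**Non-identically distributed samples.** Using inequalities between means to handle an average of expectations goes back to Hoeffding (1963). Ming et al. (2026) prove strong results of this kind for a given sequence of nonnegative variables. In our problem the variables are produced by a classifier learned from the same data. Garg et al. (2023) and De Palma et al. (2025) test averages of discrete distributions using at least two draws from each. We have one draw from each, and we know of no earlier reduction for arbitrary tests that preserves the number of target examples.

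**Techniques we borrow.** Lemma 4.3 is the optimality condition for mixture likelihoods (Lindsay, 1983). Grünwald et al. (2024) use this condition to project onto a null hypothesis, whereas we project onto alternatives. Our statistic resembles the e-values for exchangeability of Koning (2023), with a normalization suited to the larger null. Lemma 4.4 follows the analysis of sampling without replacement by Stam (1978). The proof of Theorem 4.7 uses the idea that revealing some latent variables makes the others nearly independent (Montanari, 2008; Raghavendra & Tan, 2012).

## 3. Covariate Shift Detection Under the Average Null

### 3.1. Problem Formulation

Fix a time, and number the steps of its window by $[w]=\{1,\dots,w\}$. We observe target examples $x'_k\sim\mathcal T_k$ for $k\in[w]$ and source examples $x_1,\dots,x_N\sim\mathcal S$ in a measurable space $\mathcal X$. All examples are independent, and all distributions are unknown. Jang et al. (2022) evaluate on $N=w$ source examples. We leave $N$ free, since source examples come from the training data or accumulate over time. Let $\bar{\mathcal T}=\frac1w\sum_k\mathcal T_k$. We seek a detector $\hat f\in\{0,1\}$ such that

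$$
\mathbb P[\hat f=1]\le\alpha\qquad\text{whenever }\mathcal S=\bar{\mathcal T}.\tag{1}
$$

Our benchmark for power is a *base test* $\phi:\mathcal X^N\times\mathcal X^n\to\{0,1\}$, where $n\le w$. It may use an independent random seed. Our only requirement is that it rejects with probability at most $\alpha_0>0$ whenever all of its inputs are i.i.d. from one distribution. We write $\beta_\phi(\mathcal S,\mathcal T)$ for the probability that $\phi=0$ under $\mathcal S^N\times\mathcal T^n$.

Two quantities describe a shift:

$$
\kappa=1+\chi^2(\bar{\mathcal T}\,\|\,\mathcal S),\qquad H=\frac1w\sum_{k=1}^w\chi^2(\mathcal T_k\,\|\,\bar{\mathcal T}).
$$

Here $\kappa$ is the second moment of the importance weight $d\bar{\mathcal T}/d\mathcal S$, and $H$ measures drift inside the window. The detector knows neither.

We write $\Delta_a$ for the set of probability vectors on $[a]$, and $[a]_n$ for the set of $n$-tuples of distinct elements of $[a]$. The latter has $(a)_n=a(a-1)\cdots(a-n+1)$ elements.

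### 3.2. Algorithm Overview

We first show why a new algorithm is needed. The detector of Jang et al. (2022) uses a classifier $\hat g_k$, trained before step $k$, to label $x_k$ and $x'_k$ as source (0) or target (1). It raises an alarm if the Clopper-Pearson interval for the accuracy of these $2w$ predictions excludes $1/2$.

**Proposition 3.1.** *Let $\mathcal S$ be uniform on $\{0,1\}$ and let $w$ be even. Let $\mathcal T_k$ be the point mass at $0$ for $k\le w/2$, and at $1$ otherwise. Let $\hat g_k(x)=\mathbb 1(x=x'_{k-1})$, with $x'_0=0$. Then $\mathcal S=\bar{\mathcal T}$, but for each fixed $\alpha$ that detector raises an alarm with probability tending to one as $w\to\infty$.*

Indeed, $w-1$ target predictions are correct, and the source predictions are correct independently with probability $1/2$. The accuracy thus tends to $3/4$ in probability, while the interval shrinks around it. The earlier proof uses the fact that any one classifier has accuracy $1/2$ against $\bar{\mathcal T}$, but the statistic scores each $\hat g_k$ against its own $\mathcal T_k$. Betting does not help. At all steps but one, the payoff $1+\frac12(\hat g_k(x'_k)-\hat g_k(x_k))$ is $1$ or $3/2$ with equal probability, so the wealth grows exponentially.

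Our algorithm still predicts on each example before training on it, but it trains by Bayes' rule. Its total score is then an average of the scores of *fixed* classifiers, none of which can follow a cycle. To keep this restriction from costing power, we let the initial ensemble depend arbitrarily on the unlabeled data, including the target examples themselves.

### 3.3. Algorithm Details

**Algorithm 1** Pooled Ensemble Two-Sample Test

> **Input:** level $\alpha$, window size $w$, base test $\phi$
>
> **for** each time step **do**
> 1. Shuffle the source sample with $n$ random examples from the window.
> 2. Fit an ensemble $\pi$ to the unlabeled pool by (2).
> 3. Score and update the ensemble on each of the $n$ examples, and report a shift if the total score (3) is at least $1/\alpha$.

**Step 1. Pooling.** Draw $(k_1,\dots,k_n)$ uniformly from $[w]_n$, and set $y_j=x'_{k_j}$. Let $L=N+n$. Arrange $x_1,\dots,x_N,y_1,\dots,y_n$ in a uniformly random order $u=(u_1,\dots,u_L)$. Let $I\in[L]_n$ list the positions of $y_1,\dots,y_n$.

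**Step 2. Ensemble initialization.** We represent a classifier by a vector $q\in\Delta_L$, such as the softmax of its logits over the pool. An *ensemble* is a distribution $\pi$ on $\Delta_L$. For $i\in[L]_n$, let

$$
q(i)=\prod_{j=1}^n q_{i_j},\qquad m_\pi(i)=\int q(i)\,d\pi(q).
$$

Draw the seed of $\phi$ once. Let $\psi_u(i)$ be the value of $\phi$ when $u_{i_1},\dots,u_{i_n}$ are declared to be the target examples, averaged over the $N!$ orders of the other entries. We choose

$$
\pi\in\arg\max_{\pi'}\ \sum_{i:\,\psi_u(i)>0}\psi_u(i)\log m_{\pi'}(i).\tag{2}
$$

The vectors $m_{\pi'}$ form a compact convex set. On this set the objective is upper semicontinuous, and it is finite at the uniform $q$, so a maximizer exists. Since $\psi_u$ takes finitely many values, fixing one maximizer for each value makes the choice measurable.

**Step 3. Prediction and update.** Start with $\pi_0=\pi$. For $j=1,\dots,n$, record the score $(L-j+1)\int q_{I_j}\,d\pi_{j-1}(q)$, and then set $\pi_j(dq)\propto q_{I_j}\pi_{j-1}(dq)$. Stop if a score is zero. The product of the scores telescopes, which gives the statistic and the decision

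$$
W=(L)_n\,m_\pi(I),\qquad \hat f=\mathbb 1(W\ge1/\alpha).\tag{3}
$$

## 4. Theoretical Guarantees

We first bound the FPR, then the FNR, and then study the size of the source sample. The FPR bound rests on Maclaurin's inequality (Hardy et al., 1952), which says that independent draws are most likely to be distinct when they are uniform.

**Lemma 4.1** (Maclaurin). *For $p\in\Delta_w$ and $n\le w$, we have $\sum_{k\in[w]_n}\prod_j p_{k_j}\le (w)_n/w^n$.*

Under the average null, every source example can be regarded as coming from a hidden, uniformly random step of the window. The target examples differ only in that their steps are distinct, and Lemma 4.1 limits what a fixed classifier can gain from this (proof in Appendix A.1).

**Theorem 4.2** (False positive rate). *Let the ensemble $\pi$ be any measurable function of the shuffled pool $u$ and an independent seed. If $\mathcal S=\bar{\mathcal T}$, then for all $N$ and all $n\le w$,*

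$$
\mathbb E[W]\le1,\qquad\text{and hence}\qquad \mathbb P[\hat f=1]\le\alpha .
$$

The FNR bound needs two lemmas. The first says that the fitted ensemble predicts the rejected labelings as well as any single classifier, including the unknown true importance weights (proof in Appendix A.2).

**Lemma 4.3.** *If $\pi$ satisfies (2), then for every $q\in\Delta_L$,*

$$
\sum_{i:\,\psi_u(i)>0}\psi_u(i)\,\frac{q(i)}{m_\pi(i)}\ \le\ \sum_i\psi_u(i).
$$

The second compares a drifting window with i.i.d. draws from its average (proof in Appendix A.3).

**Lemma 4.4.** *The total variation distance between the law of $(y_1,\dots,y_n)$ and $\bar{\mathcal T}^n$ is at most*

$$
\delta:=\frac{n\sqrt H}{2(w-n+1)}.
$$

*If all $\mathcal T_k$ are mixtures of the same $M$ distributions, then $H\le M-1$.*

Together they give our main result (proof in Appendix A.4).

**Theorem 4.5** (False negative rate). *For every base test $\phi$, Algorithm 1 satisfies (1). Moreover, for all $\mathcal S,\mathcal T_1,\dots,\mathcal T_w$,*

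$$
\mathbb P[\hat f=0]\ \le\ \beta_\phi(\mathcal S,\bar{\mathcal T})+\frac{2\alpha_0}{\alpha}+\frac{20\,\kappa\,n^2}{N}+\delta .
$$

If the target is constant over the window, then $\delta=0$ and we can take $w=n$. With $\alpha_0=\alpha\eta/4$ and $N\ge40\kappa n^2/\eta$, the FNR exceeds that of the base test by at most $\eta$. In the gradual and repeated shift scenarios of Jang et al. (2022), each $\mathcal T_k$ mixes the source with one shifted distribution. There $H\le1$, so a window of size $O(n/\eta)$ gives $\delta\le\eta$. Some dependence on drift is unavoidable. Against arbitrary drift, testing uniformity on $d$ symbols takes $\Omega(d)$ steps, although $O(\sqrt d)$ i.i.d. examples suffice (Garg et al., 2023, Claim 1.2).

Two choices of base test relate the theorem to earlier guarantees.

- **Online classifiers.** Run any online learner on the pairs $(x_j,y_j)$, $j\le n$, and reject if its accuracy differs from $1/2$ by more than $\tau=\sqrt{\log(2/\alpha_0)/(4n)}$. By the Azuma-Hoeffding inequality this is a base test. If its classifiers have true accuracy at least $1/2+\epsilon$, with $\epsilon>\tau$, the same inequality gives $\beta_\phi\le\exp(-4n(\epsilon-\tau)^2)$. Thus the learners of Jang et al. (2022) can be used with a valid FPR bound.
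- **Log-optimal betting.** On standard Borel spaces, Ramdas (2026) constructs a wealth whose logarithm divided by $n$ tends to $\mathrm{KL}(\mathcal T\|\mathcal S)$ as $n$ and $N/n$ diverge. Reject when it reaches $1/\alpha_0$, where $\alpha_0=\alpha/\log(1/\alpha)$, and take $w=n$ and $N=n^3$. For a constant target $\mathcal T\ne\mathcal S$ with $\kappa<\infty$, our FNR then vanishes as $\alpha\to0$, provided $w\ge(1+\epsilon)\log(1/\alpha)/\mathrm{KL}(\mathcal T\|\mathcal S)$ for a fixed $\epsilon>0$. By the Chernoff-Stein lemma, this window is optimal to first order, even under the stationary null with both distributions known.

Next, we show that no detector can do with $o(n^2)$ source examples (proof in Appendix A.5).

**Theorem 4.6** (Lower bound). *For each $\eta\in(0,1)$ there is $c>0$ such that the following holds for all large $n$ and all $w,N\ge n$ with $w^2N\le cn^4$. There are a finite space $\mathcal X$, a base test $\phi$ of level $\eta$, and a family of pairs $(\mathcal S,\mathcal T)$ with $\kappa=2$ and $\beta_\phi(\mathcal S,\mathcal T)\le\eta$, such that every detector satisfying (1) has*

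$$
\mathbb P_{\mathcal S^N\times\mathcal T^w}[\hat f=1]\le\alpha+\eta
$$

*for some pair in the family.*

Hence, for bounded $\kappa$ and fixed error rates, a source sample of order $n^2$ is both necessary and sufficient to match every base test with a window of size $O(n)$. If $N=w$, the window must have size $\Omega(n^{4/3})$ in the worst case.

Theorem 4.5 is vacuous if the target puts mass outside the support of the source. Our last result covers that case with a different detector. It follows the base test, but cancels the alarm if a second ensemble finds that the target examples seem to come from distinct steps (proof in Appendix A.6).

**Theorem 4.7** (No overlap condition). *There is an absolute constant $C$ such that the following holds. Let $\mathcal X$ be finite, of any size. Let the base test read only the first $N_0$ source examples, where $N-N_0\ge Cw^{10}(\log(2w)/\alpha)^6$. Then some detector satisfies (1) and, for all $\mathcal S,\mathcal T_1,\dots,\mathcal T_w$,*

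$$
\mathbb P[\hat f=0]\ \le\ \beta_\phi(\mathcal S,\bar{\mathcal T})+\frac{6\alpha_0}{\alpha}+\delta .
$$

We have not optimized this polynomial.

## 5. Conclusion

Online training can raise false alarms when the target distribution fluctuates around the source. We have given a detector that controls these alarms and, with a source sample of optimal quadratic size, retains nearly all the power of any test designed for i.i.d. data. We leave open whether the tradeoff $w^2N\asymp n^4$ is attainable for $N\ll n^2$, whether the factor $\kappa$ is needed at the quadratic scale, and when (2) can be solved efficiently.

## References

De Palma, G., Fanizza, M., Mowry, C., and O'Donnell, R. Non-iid hypothesis testing: from classical to quantum. arXiv:2510.06147, 2025.

Fan, K. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39(1), 1953.

Garg, S., Pabbaraju, C., Shiragur, K., and Valiant, G. Testing with non-identically distributed samples. arXiv:2311.11194, 2023.

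Grünwald, P., de Heide, R., and Koolen, W. Safe testing. *Journal of the Royal Statistical Society, Series B*, 86(5), 2024.

Hardy, G. H., Littlewood, J. E., and Pólya, G. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.

Jang, S., Park, S., Lee, I., and Bastani, O. Sequential covariate shift detection using classifier two-sample tests. In *ICML*, PMLR 162:9845–9880, 2022.

Kim, I., Ramdas, A., Singh, A., and Wasserman, L. Classification accuracy as a proxy for two-sample testing. *The Annals of Statistics*, 49(1), 2021.

Koning, N. W. Measuring evidence against exchangeability and group invariance with e-values. arXiv:2310.01153, 2023.

Lindsay, B. G. The geometry of mixture likelihoods: a general theory. *The Annals of Statistics*, 11(1), 1983.

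Lopez-Paz, D. and Oquab, M. Revisiting classifier two-sample tests. In *ICLR*, 2017.

Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4), 2008.

Podkopaev, A. and Ramdas, A. Sequential predictive two-sample and independence testing. In *NeurIPS*, 2023.

Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

Ramdas, A. Log-optimal two-sample testing by betting. arXiv:2611.19062, 2026.

Shekhar, S. and Ramdas, A. Nonparametric two-sample testing by betting. *IEEE Transactions on Information Theory*, 70(2), 2024.

Stam, A. J. Distance between sampling with and without replacement. *Statistica Neerlandica*, 32(2), 1978.

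Tian, X., Zhou, Z., Peng, L., and Liu, F. LOTTERY: Learning from reference-only samples in two-sample testing under size asymmetry. arXiv:2606.08460, 2026.

## A. Proofs

### A.1. Proof of Theorem 4.2

Condition on the seed. Since $\mathcal S=\bar{\mathcal T}$, we can generate each source example by drawing a uniform *color* $c\in[w]$ and then sampling from $\mathcal T_c$. Give $y_j$ the color $k_j$. Let $\mathbf c\in[w]^L$ list the colors in the order of $u$. Call $i\in[L]_n$ *rainbow for* $c\in[w]^L$ if $c_{i_1},\dots,c_{i_n}$ are distinct. Then

$$
\mathbb P[I=i,\ \mathbf c=c]=\frac{\mathbb 1(i\text{ is rainbow for }c)}{(L)_n\,(w)_n\,w^N}.
$$

Given this event, $u$ has law $\mathcal T_{c_1}\times\dots\times\mathcal T_{c_L}$, which does not depend on $i$. Writing $\mathbb E_c$ for expectation under this law,

$$
\mathbb E[W]=\frac1{(w)_n\,w^N}\sum_{c\in[w]^L}\mathbb E_c\Big[\sum_{i\text{ rainbow for }c}m_{\pi(u)}(i)\Big].\tag{4}
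$$

For any $c$ and $q\in\Delta_L$, define $p\in\Delta_w$ by $p_k=\sum_{l:\,c_l=k}q_l$. By Lemma 4.1,

$$
\sum_{i\text{ rainbow for }c}q(i)=\sum_{k\in[w]_n}\prod_jp_{k_j}\le\frac{(w)_n}{w^n}.
$$

This bound survives averaging over $q\sim\pi(u)$, for every $u$. The sum in (4) has $w^{N+n}$ terms, so $\mathbb E[W]\le1$. Markov's inequality gives the FPR bound. □

### A.2. Proof of Lemma 4.3

The maximum in (2) is finite, so $m_\pi(i)>0$ whenever $\psi_u(i)>0$. Mix $\pi$ with the point mass at $q$, giving the latter weight $s\in[0,1]$. The right derivative of the objective at $s=0$ is

$$
\sum_{i:\,\psi_u(i)>0}\psi_u(i)\,\frac{q(i)-m_\pi(i)}{m_\pi(i)},
$$

and it is at most zero by optimality. □

### A.3. Proof of Lemma 4.4

The two laws agree if $n=1$, so let $n\ge2$. Given $k_1,\dots,k_j$ and $y_1,\dots,y_j$, the example $y_{j+1}$ has law $\bar{\mathcal T}^{(j)}$, the average of the $w-j$ distributions not yet used. The densities $d\mathcal T_k/d\bar{\mathcal T}$ have average $1$ and average squared deviation $H$ in $L^2(\bar{\mathcal T})$. The variance formula for sampling without replacement gives

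$$
\mathbb E\,\chi^2(\bar{\mathcal T}^{(j)}\|\bar{\mathcal T})=\frac{jH}{(w-j)(w-1)}.
$$

By the chain rule, convexity of KL divergence, and $\mathrm{KL}\le\chi^2$,

$$
\mathrm{KL}\big(\mathrm{Law}(y)\,\|\,\bar{\mathcal T}^n\big)\le\sum_{j=0}^{n-1}\frac{jH}{(w-j)(w-1)}\le\frac{n^2H}{2(w-n+1)^2}.
$$

Pinsker's inequality proves the first claim.

For the second, let $p_k\in\Delta_M$ be the mixture weights of $\mathcal T_k$, and let $\bar p$ be their average. By data processing and $p_{k,m}^2\le p_{k,m}$,

$$
H\le\frac1w\sum_k\chi^2(p_k\|\bar p)=\sum_{m:\,\bar p_m>0}\frac{\frac1w\sum_kp_{k,m}^2}{\bar p_m}-1\le M-1.\qquad\square
$$

### A.4. Proof of Theorem 4.5

Property (1) follows from Theorem 4.2. The detector uses the window only through $y$. By Lemma 4.4, it therefore suffices to assume $y\sim\bar{\mathcal T}^n$ and prove

$$
\mathbb P[\phi(x,y)=1,\ \hat f=0]\le\frac{2\alpha_0}\alpha+\frac{20\kappa n^2}N.\tag{5}
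$$

We may assume $\kappa<\infty$ and $N\ge20n^2$, since (5) is trivial otherwise. Let

$$
r=\frac{d\bar{\mathcal T}}{d\mathcal S},\qquad R(u)=\sum_{l=1}^Lr(u_l),\qquad G=\Big\{u:\ R(u)\le L\Big(1+\frac1{2n}\Big)\Big\}.
$$

**The pool usually lies in $G$.** Each $r(x_l)$ has mean $1$ and variance $\kappa-1$, and each $r(y_j)$ has mean $\kappa$. By the inequalities of Chebyshev and Markov,

$$
\mathbb P[u\notin G]\le\mathbb P\Big[\sum_lr(x_l)>N+\frac L{4n}\Big]+\mathbb P\Big[\sum_jr(y_j)>\frac L{4n}\Big]\le\frac{16\kappa n^2}N+\frac{4\kappa n^2}N.
$$

**Misses on $G$.** Condition on the seed. The pair $(u,I)$ has density $\prod_jr(u_{i_j})/(L)_n$ with respect to $\mathcal S^L$ times counting measure. Given $(u,I)$, the order of the source examples among the remaining entries is uniform. Hence

$$
\mathbb P[\phi=1,\hat f=0,u\in G]=\int_G\frac1{(L)_n}\sum_i\psi_u(i)\,\mathbb 1\big(\alpha(L)_nm_\pi(i)<1\big)\prod_jr(u_{i_j})\ d\mathcal S^L(u).
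$$

The integrand vanishes if $R(u)=0$. Otherwise set $q_l=r(u_l)/R(u)$, so that $\prod_jr(u_{i_j})=R(u)^nq(i)$. Where $\psi_u(i)>0$, bound the indicator by $1/(\alpha(L)_nm_\pi(i))$. By Lemma 4.3, the integrand is at most

$$
\frac{R(u)^n}{(L)_n}\cdot\frac1\alpha\cdot\frac1{(L)_n}\sum_i\psi_u(i).
$$

On $G$ we have $R(u)^n\le \mathrm e^{1/2}L^n$. Also $(L)_n\ge L^n(1-n^2/(2L))\ge\frac{39}{40}L^n$. So the first factor is at most $2$. Integrating the last factor against $\mathcal S^L$ and averaging over the seed gives the rejection probability of $\phi$ on i.i.d. inputs, which is at most $\alpha_0$. This proves (5). □

### A.5. Proof of Theorem 4.6

**Construction.** Let $m=\lceil\log_4(1/\eta)\rceil$, $s=\lfloor n/m\rfloor$, and $K_0=\lfloor\eta s(s-1)/(8m)\rfloor$. For large $n$ we have $K_0\ge c_1n^2$, where $c_1>0$ depends only on $\eta$. Take $c=\eta c_1^2/2$, so that

$$
w^2N\le\eta K_0^2/2.\tag{6}
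$$

In particular $w\le K_0$, and we can choose a multiple $K$ of $w$ in $[K_0,2K_0]$. Choose an integer $D\ge2(N+w)^2/\eta$.

Consider $K$ disjoint copies of the complete bipartite graph with $D$ vertices on each side. Name the edges by a uniformly random bijection to $[KD^2]$, and identify each vertex with the set of names of its edges. Let $\mathcal X$ consist of all $D$-element subsets of $[KD^2]$. Call two such sets *adjacent* if they share exactly one name. On vertices, this agrees with adjacency in the graph.

Let $\mathcal S$ be uniform on the vertices. We compare two random instances.

- *Null.* Split the copies uniformly at random into $w$ groups of equal size, and let $\mathcal T_k$ be uniform on the vertices of group $k$. Then $\bar{\mathcal T}=\mathcal S$.
- *Alternative.* Choose one side of each copy, uniformly and independently. Let every $\mathcal T_k$ be the uniform distribution $\mathcal T$ on the chosen vertices. Then $\kappa=2$.

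**The base test.** Form $m$ disjoint blocks of $s$ source examples and $m$ disjoint blocks of $s$ target examples. Reject if every source block contains an adjacent pair and no target block does. For i.i.d. inputs, the blocks contain adjacent pairs independently with some common probability $p$. So the level is at most $\max_p(p(1-p))^m=4^{-m}\le\eta$.

Under any alternative instance, target examples are never adjacent. The $\binom s2$ adjacency indicators in a source block have mean $1/(2K)$, and they are pairwise independent because the graph is regular. By Chebyshev's inequality and a union bound, $\beta_\phi\le 2mK/\binom s2\le\eta$.

It remains to show that the laws of the $N+w$ examples under the two random instances are within $\eta$ in total variation. A detector satisfying (1) then has average power at most $\alpha+\eta$ over the alternatives, which proves the theorem.

**Reduction to types.** The *type* of an example is its copy and its side. Let $\Gamma$ be the graph on the $N+w$ examples that joins opposite sides of the same copy. Given the types, conditioning the sampled vertices to be distinct changes either law by at most $(N+w)^2/(2D)\le\eta/4$.

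For distinct vertices, each has $D$ edges, each adjacent pair shares one edge, and no other edge is shared. Since the names are uniformly random, the law of the observed sets then depends only on $\Gamma$. It thus suffices to bound the distance between the two laws of $\Gamma$ by $\eta/2$.

In both instances the source types are i.i.d. uniform and independent of the target types. Condition on them, and let $O$ be the set of copies that they occupy, so $|O|\le N$. Replace each target type by a symbol $*$ if its copy is outside $O$. Neither instance ever has adjacent target examples, so this censored sequence determines $\Gamma$.

**Comparing the censored sequences.** Under the null, the target copies are sampled uniformly without replacement, and their sides are independent and uniform. Under the alternative, the copies are sampled with replacement, and the side is uniform at the first visit to a copy.

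Fix a censored null history of length $t<w$. The null probability $p_j$ that the next copy is $j\in O$ equals $0$ if $j$ has been visited, and $1/(K-t)$ otherwise. Under the alternative it equals $1/K$. The two conditional laws of the next symbol are therefore within $\sum_{j\in O}|p_j-1/K|$ in total variation. Averaging over null histories,

$$
\mathbb E\Big|p_j-\frac1K\Big|=\frac tK\cdot\frac1K+\frac{K-t}K\Big(\frac1{K-t}-\frac1K\Big)=\frac{2t}{K^2}.
$$

Coupling the sequences one symbol at a time bounds their distance by $\sum_{t<w}2Nt/K^2\le Nw^2/K^2$. By (6), this is at most $\eta/2$. □

### A.6. Proof of Theorem 4.7

**The detector.** Let $b=2\mathrm e\alpha_0/\alpha$ and $p=(w)_n/w^n$. For a map $g$ that assigns to each $z\in\mathcal X$ a distribution $g(\cdot\mid z)$ on $[w]$, define

$$
A_g(y)=\frac1p\sum_{k\in[w]_n}\prod_{j=1}^ng(k_j\mid y_j).
$$

By Lemma 4.1, $\mathbb E[A_g(y)]\le1$ whenever $y_1,\dots,y_n$ are i.i.d. from any distribution. Let $\mathcal A$ be the set of functions $A$ on $\mathcal X^N\times\mathcal X^n$ such that each $A(x,\cdot)$ lies in the convex hull of the functions $A_g$. Since $\mathcal X$ is finite, $\mathcal A$ is a compact convex subset of a Euclidean space.

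For $A\in\mathcal A$, draw $y$ as in Step 1, and raise an alarm if $\phi=1$ and $A(x,y)\le1/b$. By Markov's inequality and Lemma 4.4, the FNR is at most $\beta_\phi+b+\delta$, as required. Under a null instance $\theta=(\mathcal T_1,\dots,\mathcal T_w)$ with $\mathcal S=\bar{\mathcal T}$, the FPR is at most

$$
\rho(A,\theta)=\mathbb E_\theta\big[\phi\cdot(2-bA)_+\big].
$$

From now on, $\phi$ denotes its average over the seed. The function $\rho$ is convex and continuous in $A$. So the minimax theorem (Fan, 1953) gives

$$
\min_A\sup_\theta\rho(A,\theta)=\sup_\nu\min_A\mathbb E_{\theta\sim\nu}\,\rho(A,\theta),
$$

where $\nu$ ranges over finitely supported priors. Fix $\nu$. It suffices to find $A$ with $\mathbb E_\nu\rho(A,\theta)\le\alpha$. By Jensen's inequality, $A$ may use independent randomness.

**The choice of $A$.** Let $\ell=\log w+\sqrt2$ and $\lambda=(50\ell/\alpha)^2w^3$. For a suitable $C$ we have $N-N_0\ge4w\lambda^3$. Draw independent $M_1\sim\mathrm{Poisson}(w\lambda)$ and $M_2\sim\mathrm{Poisson}(w\lambda^3)$. For now, suppose that the supply of source examples is unlimited. Give them colors as in Appendix A.1. Let $V$ consist of $M_1$, $M_2$, and the first $N_0+M_1+M_2$ source examples. Let $a$ list the colors of $x_{N_0+1},\dots,x_{N_0+M_1}$.

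Let $P_0$ be the law under which $\theta\sim\nu$, the source examples are generated in this way, $k_1,\dots,k_n$ are independent and uniform on $[w]$, and $y_j\sim\mathcal T_{k_j}$ independently. The actual null law is $P_1=P_0(\,\cdot\mid k\in[w]_n)$. We write $\mathbb E_0$ and $\mathbb E_1$ for the corresponding expectations.

For a multiset $\mathcal D$ of colored and uncolored examples, define

$$
g_{\mathcal D}(c\mid z)\ \propto\ \sum_\theta\nu(\theta)\,\mathcal T_c(z)\prod_{\text{colored }(z',c')\in\mathcal D}\mathcal T_{c'}(z')\prod_{\text{uncolored }z'\in\mathcal D}\mathcal S(z'),
$$

taking it to be uniform if the right side vanishes for all $c$. Now let $\mathcal D$ consist of the examples in $V$, with only the colors $a$ attached. We choose

$$
A^*(V,y)=\sum_aP_0(a\mid V)\,A_{g_{\mathcal D}}(y).
$$

**Change of measure.** Define a measure on $(V,y,a,k)$ by

$$
\tilde P=P_0(V,y)\,P_0(a\mid V)\,\frac{\mathbb 1(k\in[w]_n)}p\prod_jg_{\mathcal D}(k_j\mid y_j).
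$$

Its marginal on $(V,y)$ is $A^*P_0$. Its total mass is at most one, because under $P_0$ the $y_j$ are i.i.d. given $(\theta,V)$.

Obtain $\mathcal D_j$ from $\mathcal D$ by adding the colored examples $(y_i,k_i)$ for $i<j$ and the uncolored examples $y_i$ for $i>j$. By Bayes' rule, $P_0(k\mid a,V,y)=\prod_jg_{\mathcal D_j}(k_j\mid y_j)$. Thus, $P_1$-almost surely,

$$
\Lambda:=\frac{P_1(V,y,a,k)}{\tilde P(V,y,a,k)}=\frac{P_0(a\mid V,y)}{P_0(a\mid V)}\prod_{j=1}^n\frac{g_{\mathcal D_j}(k_j\mid y_j)}{g_{\mathcal D}(k_j\mid y_j)},\qquad\text{and}\qquad\mathbb E_1[1/\Lambda]\le1.\tag{7}
$$

**Two estimates.** First, if $\xi$ has a mass function $\mu$ on $M$ values, then $\mathbb P[-\log\mu(\xi)>\log M+t]\le\mathrm e^{-t}$ for $t\ge0$. Hence

$$
-\log\mu(\xi)\le\log M+Z\quad\text{for some }Z\ge0\text{ with }\mathbb E Z^2\le2.\tag{8}
$$

Second, condition on $\theta$, on $x_1,\dots,x_{N_0}$, and on $k\in[w]_n$. Split the $M_1$ colored examples and the $M_2$ uncolored examples by their true colors. This gives $2w$ independent Poisson processes, with intensities $\lambda\mathcal T_c$ and $\lambda^3\mathcal T_c$ respectively.

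Adding an independent draw from $\mathcal T_c$ to a process of intensity $\gamma\mathcal T_c$ multiplies its law by the density $(\text{number of points})/\gamma$, whose second moment is $1+1/\gamma$. Suppose that we add one such draw to each of at most $n$ different processes, all with mean counts at least $\gamma\ge n$. The resulting density $J$ satisfies $\mathbb E(J-1)^2\le(1+1/\gamma)^n-1\le2n/\gamma$. For any square-integrable function $F$ of the processes, the Cauchy-Schwarz inequality gives

$$
\mathbb E[F(\text{before})]-\mathbb E[F(\text{after})]=\mathbb E[F(\text{before})(1-J)]\le\sqrt{2n/\gamma}\ \|F(\text{before})\|_2.\tag{9}
$$

The same bound holds after averaging over the conditioning.

**Bounding $\mathbb E_1\log\Lambda$.** For the $j$th factor of the product in (7), condition also on $y_j$, and take $F=-\log g_{\mathcal D}(k_j\mid y_j)$. Since the colors $k_i$ are distinct, passing from $\mathcal D$ to $\mathcal D_j$ is an addition of the above kind with $\gamma=\lambda$. The triple $(\mathcal D,y_j,k_j)$ has the same law under $P_1$ and $P_0$, and $g_{\mathcal D}(\cdot\mid y_j)$ is the conditional law of $k_j$ given $(\mathcal D,y_j)$. So $\|F\|_2\le\ell$ by (8).

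For the first factor, take $F=-\log P_0(a\mid V)$, which is symmetric in the $M_2$ uncolored examples. Adding $y$ to these examples turns $F$ into $-\log P_0(a\mid V,y)$. So (9) applies with $\gamma=\lambda^3$, after conditioning also on the sequence of colored examples. The pair $(a,V)$ has the same law under $P_1$ and $P_0$, and $a$ takes at most $w^{M_1}$ values given $V$. By (8), $\|F\|_2\le\|M_1\|_2\log w+\sqrt2\le2w\lambda\ell$.

Summing these bounds and using $n\le w$,

$$
\mathbb E_1\log\Lambda\le n\ell\sqrt{2n/\lambda}+2w\lambda\ell\sqrt{2n/\lambda^3}\le\frac{3\sqrt2\,\ell w^{3/2}}{\sqrt\lambda}=\frac{3\sqrt2}{50}\,\alpha=:\varepsilon .
$$

**Conclusion.** The function $\log t+1/t-1$ is nonnegative, and it is at least $1/\mathrm e$ for $t\ge\mathrm e$. With (7), this gives $P_1[\Lambda>\mathrm e]\le\mathrm e\varepsilon$. Since $t(2-bt)\le1/b$ and $\mathbb E_0[\phi]\le\alpha_0$,

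$$
\mathbb E_1\big[\phi\,(2-bA^*)_+\big]\le2\mathrm e\varepsilon+\mathrm e\,\mathbb E_0\big[\phi\,A^*(2-bA^*)_+\big]\le2\mathrm e\varepsilon+\frac{\mathrm e\alpha_0}b\le0.97\alpha .
$$

Finally, if $M_1+M_2>N-N_0$, we use an arbitrary $A_g$ in place of $A^*$. By Chebyshev's inequality, this happens with probability at most $1/\lambda\le\alpha/2500$. The loss never exceeds $2$, so $\mathbb E_\nu\rho(A,\theta)\le\alpha$. □
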